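# Limits of Pivoting Rules in the Graph-based Simplex Method for Binary Energy Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph-based simplex method of Průša solves the LP relaxation of binary pairwise energy minimization using only the nonzero elements of pivot rows and columns. We call the total number of these elements the *work*, and ask how far a pivoting rule can reduce it when the method starts from its prescribed initial basis. Every connected graph with $n$ objects and $m$ object pairs carries an instance on which every rule meets $m-n+2$ pivot columns without a single zero. Conversely, if all but $k$ pairs are strictly submodular, some sequence of at most $m+n+5k$ pivots has work $O(m(k+\log n))$. This sequence is constructed from a known optimal solution. On 4-connected square grids, the worst-case work of the best sequence is $\Theta(n(k+\log n))$ for all $k\le m$. On some graphs of maximum degree three, the pivot rows alone force work $\Omega(n^{3/2})$.

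## 1. Introduction

Pairwise energy minimization with binary variables is a basic task of low-level computer vision. Its linear programming (LP) relaxation is half-integral and is usually solved through maximum flow [3, 13].

Průša [15] showed that the simplex method is a practical alternative. A basis splits the input graph into *dependency components*, and the nonzero elements of the pivot row and column are found by traversing them. This is an instance of what is called hyper-sparsity in general LP solvers [10]. The method was fast on many nonsubmodular instances, while strongly coupled submodular instances produced large components. The paper closes with three suggestions: a pivoting rule that keeps the components small, a faster search for the leaving variable, and parallelization.

Known results on pivoting rules do not say how much these can achieve, because they count iterations. Exponential lower bounds hold for individual rules or families of rules [1, 5, 6, 12]. In the other direction, Kukharenko and Sanità [14] construct short pivot sequences guided by an optimal solution. For our LP on a graph with $m$ object pairs, their bound is $O(m^3\log m)$ iterations. Recent work [2, 16] develops this approach further, in particular for 0/1-polytopes. The closest analogue of our question is the flow decomposition barrier [9], which limits all methods that augment along one path at a time. It does not directly apply here, since one pivot may move the excess of many objects together.

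In this paper we bound the work of the best possible pivot sequence. The lower bounds hold for all choices of entering and leaving variables, even choices made with knowledge of the optimum. They show that no rule avoids quadratic work in the worst case on any connected graph whose average degree exceeds two by a constant. They also limit the other two suggestions. The upper bound needs only a linear number of iterations and matches the lower bounds on grids.

The deciding parameter is the number of pairs that are not strictly submodular. Without such pairs, nearly linear work is always possible, however strong the coupling. The unavoidable difficulty therefore lies in a different class of instances than the experiments in [15] suggest.

We use the standard terminology of the simplex method. From [15] we need only the description of bases recalled in Section 3.

## 2. LP relaxation and work of the simplex method

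Let $(V,E)$ be a connected graph with $n\ge2$ *objects* and $m$ *pairs*. The LP relaxation has a *node variable* $x_{u;p}$ for each object $u$ and label $p\in\{0,1\}$, and four *edge variables* $x_{uv;pq}=x_{vu;qp}$ for each pair. We write $x_u$ for $x_{u;1}$. All variables are nonnegative and satisfy

$$
\begin{aligned}
x_{u;0}&=1-x_u, & x_{uv;10}&=x_u-x_{uv;11},\\
x_{uv;00}&=1-x_u-x_v+x_{uv;11}, & x_{uv;01}&=x_v-x_{uv;11}.
\end{aligned}\tag{1}
$$

For potentials $\boldsymbol\theta$, the minimized objective $\langle\boldsymbol\theta,\mathbf x\rangle$ equals, up to a constant,

$$
\sum_{u\in V}a_ux_u-\sum_{\{u,v\}\in E}w_{uv}\,x_{uv;11},\tag{2}
$$

where $w_{uv}=\theta_{uv;01}+\theta_{uv;10}-\theta_{uv;00}-\theta_{uv;11}$. We specify instances by $a$ and $w$. A pair is *attractive* (strictly submodular) if $w_{uv}>0$ and *repulsive* if $w_{uv}\le0$.

A basis has $n+3m$ basic and $n+m$ nonbasic variables. In the *initial basis* of [15], the nonbasic variables are all $x_u$ and all $x_{uv;11}$. An *iteration* exchanges a variable of negative reduced cost for a variable attaining the minimum ratio. A *run* is a finite sequence of iterations from the initial basis to a basis with no negative reduced cost.

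The *direction* of a nonbasic variable is the unique change of $\mathbf x$ that preserves (1), increases this variable by one, and fixes the other nonbasic variables. The reduced cost is the resulting change of (2). The nonzero elements of the pivot column correspond to the basic variables changed by the entering direction. Those of the pivot row correspond to the nonbasic variables whose directions change the leaving variable. The reduced cost of each of these nonbasic variables changes in the iteration.

The *work* of an iteration is the sum of these two counts. It is always $O(m)$. The work of a run is the sum over its iterations. The algorithm of [15] marks the objects that depend on the entering variable and updates all changed costs. On graphs of bounded degree, its running time is thus at least proportional to the work.

## 3. Tracing the iterations – preparation

We will meet three types of pairs with one nonbasic edge variable. The formulas below hold while that variable stays at zero.

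| type | nonbasic variable | value of $x_{uv;11}$ | *slack* |
|---|---|---|---|
| *low* | $x_{uv;11}$ | $0$ | $x_{uv;00}=1-x_u-x_v$ |
| *high* | $x_{uv;00}$ | $x_u+x_v-1$ | $x_{uv;11}=x_u+x_v-1$ |
| *directed* from $u$ to $v$ | $x_{uv;10}$ | $x_u$ | $x_{uv;01}=x_v-x_u$ |

Each of the two remaining edge variables equals a node variable of $u$ or $v$. The direction of the nonbasic variable changes only the four variables of its pair. Its reduced cost is $-w_{uv}$ for a low or high pair, and $w_{uv}$ for a directed pair.

When the slack leaves the basis, the pair becomes a *link*, called a dependency object pair in [15]. A *positive* link has $x_{uv;01},x_{uv;10}$ nonbasic and imposes $x_u=x_v$. A *negative* link has $x_{uv;00},x_{uv;11}$ nonbasic and imposes $x_u+x_v=1$. When one variable of a link enters, the pair follows the row of the table given by the other variable.

Suppose that every pair has one of these five types. A *root* is a nonbasic node variable, and a *component* is a connected component of the graph of links. By [15, Theorem 4], a component containing a root is a tree and contains no other root. The direction of the root changes $x_u$ by $\pm1$ on this component and nowhere else. If all links are positive, every component has a root. Otherwise we could shift $x_u$ on a component while fixing all nonbasic variables.

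## 4. Lower bounds

Let $U\subseteq V$, $|U|\ge2$, induce a connected subgraph, and let $T$ be a spanning tree of this subgraph. The other pairs inside $U$ are *chords*, and $k$ is their number. Objects outside $U$ are *anchors*. Pairs containing an anchor are *weak*. Put $g=4m$ and $W=g|U|-3m$, and define

$$
a_u=\begin{cases}W-g&u\in U,\\ nW+m&u\notin U,\end{cases}
\qquad
w_e=\begin{cases}W&e\in T,\\ -1&e\text{ is a chord},\\ 1&e\text{ is weak}.\end{cases}\tag{3}
$$

This instance has exactly $k$ repulsive pairs, and all $a_u$ are positive. Let $X$ be the object set of a subtree of $T$. Raising $x_u$ by one on $X$, together with $x_{e;11}$ on the $|X|-1$ tree pairs inside $X$, changes (2) by

$$
h(X)=W-g|X|,\qquad\text{where } h(U)=-3m \text{ and } h(X)\ge m \text{ for } X\ne U.\tag{4}
$$

The idea is that nothing can move until all of $T$ consists of links. After that no link of $T$ can be removed, and the chords have to be passed one at a time.

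**Lemma 1.** *Every run on instance (3) contains a nondegenerate iteration. Up to the first such iteration, all chords are low, every other pair is low, directed or a positive link, and $x_z$ is a root for each anchor $z$. When this iteration begins, all pairs of $T$ are links and no pair is directed out of $U$. Its direction raises $x_u$ by one exactly on $U$.*

*Proof.* The labeling with ones on $U$ has value $-3m+k<0$. The initial solution is therefore not optimal, and a nondegenerate iteration must occur.

We prove the second statement by induction, together with one more invariant. A *piece* is a connected component of the graph on $U$ formed by the links in $T$. By Section 3, a piece either contains a root or *hangs* on an anchor by exactly one weak link. The additional invariant is:

(∗) *A hanging piece either equals $U$ or has a pair of $T$ directed out of it.*

All invariants hold initially. Consider the next entering variable. The variables of low chords and of directed pairs have positive reduced cost. So does the root of an anchor, since $a_z$ exceeds the sum of all positive $w_e$.

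If $x_{uv;11}$ of a low attractive pair enters, only $x_{uv;10}$ and $x_{uv;01}$ decrease. Both are zero, so the pair becomes directed and the invariants persist.

Otherwise the entering variable is a root in $U$ or belongs to a link. Its direction changes $x_u$ by a common amount $+1$ or $-1$ on a set $X$. This set is a piece, or a part of a piece cut off by the entering link.

Suppose the amount is $-1$, so that the variable belongs to a link. No $x_{e;11}$ increases, and those of the chords are fixed. If the link lies in $T$, its own $x_{e;11}$ decreases. If the link is weak and $X\neq U$, then $x_{e;11}$ decreases on the pair given by (∗). In both cases the reduced cost is at least $-h(X)+W>0$. If $X=U$, it is at least $-h(U)>0$. Hence the amount is $+1$.

The reduced cost is now $h(X)$ minus the sum of $w_e$ over the pairs directed out of $X$. The weak pairs contribute at most $m$ to this sum. As the cost is negative, (4) gives

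$$
X=U,\quad\text{or some pair of } T \text{ is directed out of } X.\tag{5}
$$

The only decreasing variables of value zero are the slacks of the pairs directed out of $X$. If there is no such pair, the iteration is nondegenerate and $X=U$, as claimed. Otherwise one of these pairs becomes a positive link, and it remains to check (∗).

- If the new link is weak, $X$ becomes a hanging piece, and (5) applies.
- If the new link lies in $T$, it joins $X$ to another piece $Y$. It is the only pair of $T$ between them. Thus all pairs of $T$ directed out of $Y$ are directed out of $X\cup Y$, and $X\cup Y$ hangs only if $Y$ did.
- If $X$ was cut from a larger piece, the former link is now directed from the rest of that piece to $X$.

No other piece is affected. □

**Theorem 2.** *Every run on instance (3) contains $k+1$ iterations whose directions change $x_u$ for all $u\in U$. Each has work at least the number of pairs meeting $U$. If $U=V$, the pivot columns of these $m-n+2$ iterations contain no zero. Moreover, in all of them but the first, only one variable is then eligible to enter.*

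*Proof.* The first iteration is the one from Lemma 1. Assume $k\ge1$. When $x_u=t$ on $U$, the slacks of the chords equal $1-2t$, and all other decreasing variables equal $1-t$. The step is therefore $\frac12$, and some chord $e_1$ becomes a negative link.

For $1\le j\le k$, say that a basis is in *state $j$* if:

- $x_u=\frac12$ on $U$, and $x_z$ is a root for each anchor $z$;
- all pairs of $T$ are positive links;
- chords $e_1,\dots,e_{j-1}$ are high, chord $e_j$ is a negative link, and the other chords are low;
- each weak pair is low or directed from an anchor.

We have reached state 1. In state $j$, the roots of anchors have positive reduced cost, as do the variables of directed pairs and of low or high chords. If the variable of a low weak pair enters, the ratio test makes the pair directed from an anchor, and the state is preserved.

It remains to examine the links. Their directions fix $x_{e;11}$ on the weak pairs. Let $\eta(X)$ count the endpoints of high chords in $X$, with multiplicity, and put

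$$
\rho=-h(U)-\eta(U)=3m-2(j-1)>2 .
$$

Take $\{u,v\}\in T$, in either order, and let $X$ be the side of $u$ after this pair is deleted from $T$. The direction of $x_{uv;10}$ must preserve the negative link $e_j$. It therefore changes the node values by

$$
\mathbf 1_X-\tau\mathbf 1_U,\qquad \tau=\tfrac12|X\cap e_j|.\tag{6}
$$

Its reduced cost is $h(X)+\eta(X)+\tau\rho>0$. The direction of $x_{e_j;00}$ lowers all of $U$ by $\frac12$ and has cost $\rho/2>0$. The direction of $x_{e_j;11}$ raises all of $U$ by $\frac12$ and has cost $1-\rho/2<0$.

Thus the run cannot end in state $j$, and it can leave this state only when $x_{e_j;11}$ enters. The decreasing variables of value zero are then exactly the slacks of the low chords. For $j<k$, one of them leaves and we reach state $j+1$. This gives $k$ further iterations that change $x_u$ on all of $U$.

If $x_u$ changes, then by (1) at least two variables of each pair containing $u$ change, and at most one of them is nonbasic. This proves the bound on the work.

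Finally, let $U=V$. There are no weak pairs, so the entering variable in state $j$ is unique. In each of the $k+1$ iterations, every basic variable is a node variable, equals one along the direction, or is the slack of a chord. All of these change. □

Theorem 2 also limits parallelization. For $U=V$, the last $k$ of these iterations have no other eligible pivot that could be performed alongside them.

The proofs remain valid if the chords have $w_e=0$. The nonbasic variables of low and high chords then have cost zero, and the terms contributed by the chords vanish. This is why we count such pairs as repulsive.

The proofs also apply to any starting basis in which all $x_u$ are roots, the chords are low, and the other pairs are low or directed. In particular, it does not help to start with all pairwise reduced costs nonnegative and each object a separate component at label 0.

Even without chords, linear work is impossible.

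**Theorem 3.** *If $T$ is a path, every run on instance (3) has work at least $\log_2(|U|!)-|U|$.*

*Proof.* Consider the iterations before the first nondegenerate one. The *top* of a piece is the object carrying its root or its weak link. Let $\delta(u)$ be the distance of $u$ from the top of its piece, and put

$$
\Phi=\sum_{u\in U}\log_2(1+\delta(u)).
$$

Initially $\Phi=0$. Within a piece, at most two objects have the same value of $\delta$. In any subset of a piece, the $i$-th smallest value of $1+\delta$ is therefore at least $i/2$. By Lemma 1, $U$ eventually becomes one piece, and then $\Phi\ge\log_2(|U|!)-|U|$.

The potential changes only when a set $X$ is attached by a new link $\{u,v\}$ with $u\in X$, and $\delta$ changes only on $X$. Let $D=\delta(v)$, with $D=0$ if $v$ is an anchor. After the iteration, the $i$-th smallest value of $1+\delta$ on $X$ is at most $D+1+i$. The increase of $\Phi$ is thus at most

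$$
\sum_{i=1}^{|X|}\log_2\frac{D+1+i}{i/2}
=|X|+\log_2\binom{D+1+|X|}{|X|}\le 2|X|+D+1 .
$$

The pivot column contains the leaving slack and all but at most one of the $2|X|$ node variables of $X$. The pivot row contains the entering variable and the variables of the $D$ links between $v$ and its top. Hence the work of the iteration is at least the increase of $\Phi$. □

The next result holds even if the leaving variable is found at no cost.

**Theorem 4.** *For each $\ell\ge2$ there is an instance with $n=2\ell^2$ objects and maximum degree three on which every run makes at least $2(\ell^2-1)(\ell-1)=\Omega(n^{3/2})$ changes of reduced costs.*

*Proof.* Let $U=V=\{0,\dots,2\ell^2-1\}$, and let $T$ be the path in this order. Add the $\ell^2$ disjoint chords

$$
\{\alpha\ell+\beta,\ \ell^2+\beta\ell+\alpha\},\qquad 0\le\alpha,\beta<\ell,
$$

and use (3). In the passage from state $j$ to state $j+1$, the slack of $e_{j+1}$ leaves. By (6), both variables of a link of $T$ occur in the pivot row exactly when

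$$
|X\cap e_j|\neq|X\cap e_{j+1}|,
$$

where $X$ is either side of the link. Let $(A,B)\ne(0,0)$ be the difference of the parameters $(\alpha,\beta)$ of the two chords. The number of such links is

$$
|A\ell+B|+|B\ell+A|\ge(\ell-1)(|A|+|B|)\ge\ell-1 .
$$

Every run makes $\ell^2-1$ such passages. □

## 5. A matching run

We now take an arbitrary instance with $k$ repulsive pairs and plan a run from an optimal primal and dual solution.

### 5.1. Structure of the optimal solution

For fixed node values, the best choice of $x_{uv;11}$ is $\min(x_u,x_v)$ on attractive pairs and $\max(0,x_u+x_v-1)$ on repulsive pairs. We extend node vectors in this way. Some optimal node vector is half-integral [3]. Among such vectors, choose a componentwise minimal one, $\mathbf x^*$. Let $S$, $H$ and $Z$ be the sets on which it equals $1$, $\frac12$ and $0$.

We use the customary flow form of the dual [3, 13]. For each attractive pair choose $\lambda_{uv},\lambda_{vu}\ge0$ with sum $w_{uv}$. For each repulsive pair choose $y_e\in[0,|w_e|]$. Put

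$$
y(u)=\sum_{e\ni u}y_e,\qquad c_u=a_u-\sum_v\lambda_{uv}+y(u).
$$

The objective at a node vector is the maximum of $\sum_uc_ux_u-\sum_ey_e$ over all $(\lambda,y)$. By the minimax theorem, some $(\lambda,y)$ satisfies the following conditions for $\mathbf x=\mathbf x^*$:

$$
\begin{aligned}
&c_u<0\Rightarrow x_u=1,\qquad c_u>0\Rightarrow x_u=0,\qquad \lambda_{uv}>0\Rightarrow x_u\le x_v,\\
&y_{uv}>0\Rightarrow x_u+x_v\ge1,\qquad y_{uv}<|w_{uv}|\Rightarrow x_u+x_v\le1 .
\end{aligned}\tag{7}
$$

Conversely, every node vector in $[0,1]^V$ that satisfies (7) is optimal.

There is an *arc* from $u$ to $v$ if $\lambda_{uv}>0$. A pair with both arcs is *two-way*. We distinguish three kinds of *seeds*:

1. objects with $c_u<0$;
2. objects joined to $Z$ by a pair with $y_e>0$;
3. objects of $H$ with $y(u)>0$.

By (7), seeds of the first two kinds lie in $S$. Identify $V$ with $\{1,\dots,n\}$.

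**Lemma 5.** *The dual solution can be chosen so that:*

- *the two-way pairs form a forest, each tree of which has at most one object with $c_u\ne0$;*
- *no path of arcs leads from a seed of the first kind to a larger seed of the first kind;*
- *every object of $S$ is reachable from a seed of the first two kinds, and every object of $H$ from a seed of the third kind.*

*Proof.* Fix $y$. The vectors $\lambda$ satisfying (7) for $\mathbf x^*$ form a nonempty polytope. Choose a vertex of it that minimizes $\sum_u u\,c_u$.

Moving a small amount from $\lambda_{uv}$ to $\lambda_{vu}$ along a path of arcs raises $c$ at the first object and lowers it at the last. A two-way cycle, or a two-way path between objects with $c\neq0$, would allow such a move in both directions. This is impossible at a vertex. A path violating the second claim lies in $S$, and a move along it would decrease $\sum_u u\,c_u$.

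For the third claim, lower to $\frac12$ all objects of $S$ that are not reachable from seeds of the first two kinds. Conditions (7) still hold. In particular, a pair with $y_e>0$ either has both values at least $\frac12$, or joins $Z$ to a seed that stays at 1. By minimality, no object was lowered. Similarly, (7) survives lowering to 0 all objects of $H$ that are not reachable from seeds of the third kind. □

List the seeds by kind, with those of the first kind in increasing order. Each seed $r$ that is not yet covered defines a *block* with *head* $r$, consisting of all uncovered objects reachable from $r$. These blocks partition first $S$ and then $H$. They have the following properties:

- An arc leaving a block ends in an earlier block.
- Every seed of the first kind is a head.
- There are at most $2k$ blocks in $H$.

In each block, choose a spanning tree that contains its two-way pairs and in which every pair has an arc pointing away from the head. To obtain it, start with the two-way tree of the head. Repeatedly add an arc to a new object of the block, together with the two-way tree of that object. This is the device behind Cunningham's strongly feasible trees [4].

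The two-way trees in $Z$, including single objects, are further blocks. The head of such a block is its object with $c_u>0$ if there is one, and is arbitrary otherwise. Pairs in the spanning trees of the blocks are *tree pairs*. Every other attractive pair has exactly one arc.

Finally, decompose each tree recursively by deleting a *centre* and calling the remaining subtrees its *parts*. The first centre of a block in $Z$ is its head. Every other centre is a centroid, so its parts have at most half the size of the subtree. Each object lies in $O(\log n)$ parts.

### 5.2. Construction of the run

**Theorem 6.** *Every instance with $k$ repulsive pairs has a run with at most $m+n+5k$ iterations and work $O(m(k+\log n))$.*

*Proof.* The run has five stages. Write $\operatorname{vol}X$ for the sum of the degrees in $X$.

**Orientation.** For each attractive pair, let $x_{uv;11}$ enter. Either $x_{uv;10}$ or $x_{uv;01}$ may leave, so we can direct the pair as we wish. Direct each tree pair from its part to the centre at which it was cut. Direct every other attractive pair along its arc. This takes $m-k$ iterations of constant work.

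**Merging.** We join the parts to their centres from the bottom up. Each step resembles a merger in the pseudoflow algorithm [11].

Suppose that part $X$ has become one component, rooted at its own centre. Let $v$ be the centre whose deletion created $X$. Then $x_v$ is still a root. All tree pairs leaving $X$ are directed outwards, and all repulsive pairs are low. The root of $X$ therefore has reduced cost

$$
\sum_{u\in X}\bigl(c_u-y(u)\bigr)-\sum_{\substack{\{u,u'\}\text{ tree pair}\\ u\in X,\ u'\notin X}}\lambda_{u'u}.\tag{8}
$$

No part contains an object with $c_u>0$. If $X$ contains the head $r$ of its block, then $r$ is a seed and $c_r-y(r)<0$. Otherwise, the tree pair leading from $X$ towards $r$ has $\lambda_{u'u}>0$. In both cases (8) is negative.

Let the root of $X$ enter, and let the slack of the tree pair from $X$ to $v$ leave. This slack is zero and decreasing, so the iteration is legal. Its column has $O(\operatorname{vol}X)$ nonzero elements and its row has $O(|X|)$. The stage has total work $O(m\log n)$. At its end, the components are the blocks.

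**Raising.** Process the blocks $X\subseteq S$ in order. Let $r$ be the head of $X$. Let $e_1,\dots,e_q$ be the low pairs with one end in $X$ and the other in $S\cup H$, listing those inside $X$ first. Perform $q+1$ iterations with

$$
\begin{array}{ll}
\text{entering variables}&\text{the root of }X,\ x_{e_1;11},\ \dots,\ x_{e_q;11},\\
\text{leaving variables}&x_{e_1;00},\ \dots,\ x_{e_q;00},\ x_{r;0}.
\end{array}
$$

Each direction raises $X$ uniformly and fixes the other node values. The pairs $e_i$ become high, and $X$ ends at value 1.

We check that these iterations are legal. Every pair made high in this stage has $x^*_u+x^*_v>1$, so $y_e=|w_e|$ by (7). The cost of raising $X$ by one is $\sum_{u\in X}(c_u-y(u))$, plus $y_e$ for each endpoint in $X$ of a high or entering pair $e$. It is therefore at most

$$
\sum_{u\in X}c_u-\sum_{e\text{ repulsive, between }X\text{ and }Z}y_e .
$$

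This is negative, because $r$ is a seed of the first or second kind.

Now let $x_u=t$ on $X$. Pairs directed out of $X$ end in earlier blocks, which have value 1. Low pairs leaving $X$ end at objects of value 0, since the repulsive pairs from $X$ to earlier blocks are already high. Thus the slacks of low pairs inside $X$ equal $1-2t$, and all other decreasing variables equal $1-t$. The stated order obeys the ratio test.

For $q=0$ the work is $O(\operatorname{vol}X)$, and otherwise it is $O(qm)$. The numbers $q$ sum to at most $k$. The stage has work $O(m+km)$. Merging and raising together take at most $n+k$ iterations.

**Fractional part.** At this point, every nonbasic variable other than the roots in $H$ is zero at $\mathbf x^*$, and no link leaves $H$. We maintain both properties. As long as the current solution is not optimal, some nonbasic variable that is positive at $\mathbf x^*$ has negative reduced cost. It is a root in $H$, and we let it enter.

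Consider a pair between $H$ and an outside object. The outside object has a fixed integral value, and the nonbasic variable of the pair uses the label that this object does not take. Along the direction, each variable of the pair is thus zero or equal to a node variable. Consequently, the minimum ratio is attained by a node variable of the moving component or by the slack of a pair inside $H$. Let such a variable leave.

- If a slack leaves, the number of roots in $H$ drops by one. This slack is zero at $\mathbf x^*$. One root of negative cost disappears, and at most one other root changes its cost, namely the root of the other component meeting the new link. The number of negative roots in $H$ does not grow.
- If a node variable leaves, it becomes a root of positive cost, and the other roots keep their costs. The number of negative roots in $H$ drops by one.

There were at most $2k$ roots in $H$. After at most $4k$ iterations, the current solution $\mathbf x$ is optimal.

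**Certification.** The basis need not be optimal yet. We finish with degenerate pivots guided by the dual solution, following the idea of Fukuda and Terlaky [8]. Define $\boldsymbol\sigma\ge\mathbf 0$ by

$$
\begin{gathered}
\sigma_{u;1}=\max(c_u,0),\qquad \sigma_{u;0}=\max(-c_u,0),\qquad \sigma_{uv;10}=\lambda_{uv}\ \text{ on attractive pairs},\\
\sigma_{e;00}=y_e,\qquad \sigma_{e;11}=|w_e|-y_e\ \text{ on repulsive pairs},
\end{gathered}
$$

with all other entries zero. Under (1), this vector defines the objective (2) up to a constant. By (7), it has value zero at $\mathbf x^*$, and hence $\langle\boldsymbol\sigma,\mathbf x\rangle=0$.

At most $k$ basic variables have $\sigma_i>0$. Indeed, an object with $c_u\ne0$ is a head in $S$ or $Z$, and its node variable with $\sigma_i>0$ is a root. The variable $x_{uv;10}$ of each arc is nonbasic. Each repulsive pair has at least one of $x_{e;00},x_{e;11}$ nonbasic.

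Suppose that the vector $\bar{\boldsymbol\theta}$ of reduced costs has a negative entry. Replace $\boldsymbol\sigma$ by $(1-t)\boldsymbol\sigma+t\bar{\boldsymbol\theta}$, with the largest $t\in[0,1)$ that keeps it nonnegative. The new vector still defines the objective, is orthogonal to $\mathbf x$, and is positive on the same basic variables. In addition, some $j$ now has $\sigma_j=0$ and $\bar\theta_j<0$.

Let $x_j$ enter. Its direction has negative cost, so it decreases a basic variable $x_i$ with $\sigma_i>0$. Then $x_i=0$, and we let it leave. This reduces the number of basic variables with $\sigma_i>0$. The run thus ends within $k$ more iterations.

In total we have used at most $(m-k)+(n+k)+4k+k$ iterations. The last two stages have work $O(km)$, which completes the bound. □

For $k=0$, the count $m+n$ is best possible. If the all-ones labeling is the only optimal solution, each of the $m+n$ initially nonbasic variables has to enter.

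**Corollary 7.** *Define the optimal work of an instance as the minimum work over its runs.*

1. *Fix $\varepsilon>0$. On every connected graph with $m\ge(1+\varepsilon)n$, the largest optimal work of an instance is $\Theta(m^2)$.*
2. *On the 4-connected $\ell\times\ell$ grid with $n=\ell^2\ge4$, and for every $0\le k\le m$, the largest optimal work of an instance with at most $k$ repulsive pairs is $\Theta(n(k+\log n))$.*

*Proof.* Theorem 6 gives both upper bounds. The first lower bound is Theorem 2 with $U=V$.

In the grid, let $U$ consist of the odd rows, joined through single objects at alternating ends. It induces a path with at least $n/2$ objects. Theorem 3 gives work $\Omega(n\log n)$ with no repulsive pair.

Now add the remaining objects to $U$ one at a time. The set stays connected. The number of chords grows by at most three per step and ends at $(\ell-1)^2$. Hence some $U$ has between $\min(k,(\ell-1)^2)-2$ and $k$ chords. Since $k<2n$, Theorem 2 gives work $\Omega(kn)$. □

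## 6. Conclusion

We have determined, up to a constant factor, the worst-case work of the best pivot sequence for the graph-based simplex method on grids. Each repulsive pair can cost one pass over the whole graph, and no pivoting rule prevents this. On strictly submodular instances, a nearly linear run always exists. Our construction of it uses an optimal solution, so finding a practical rule with similar behavior remains open.

The lower bounds concern the initial basis of [15], with the variations noted in Section 4, one exchange per iteration, and explicit pivot rows and columns. They do not cover substantially different starting bases, ratio tests that pass several breakpoints at once [7], or implicit representations such as dynamic trees [17]. A version of the method with nearly linear worst-case time has to give up at least one of the three features. For the pivot rows alone, the worst case on graphs of bounded degree lies between $\Omega(n^{3/2})$ and $O(n^2)$, and we do not know its exact order.
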